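\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\II}{\mathbb I}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\ }
\newcommand{\eop}{\hfill$\Box$}

\title{\Large\bf Empirical Bayes Estimation of a Location Parameter from Selected Data: Minimax Rates and the Lee--Yang Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayes rule needs no correction for selection. An empirical Bayes rule, however, has to be learned, often from the selected observations alone. We study estimation of the posterior mean of a location parameter at a point $y$ when only the observations above a fixed threshold smaller than $y$ are recorded. The error density is known, has a finite mean and satisfies a H\"older condition. The prior is arbitrary, apart from a lower bound on the marginal density at $y$.

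We prove that the minimax risk can decrease as a power of $n$ only if the moment generating function of the error is finite and has no zeros in the open right half-plane. Under a tail condition, met by all sub-Gaussian errors, the converse holds, and an explicit estimator attains the usual rate of density estimation up to a logarithmic factor. For symmetric errors the criterion is the Lee--Yang property. If only a bounded window around $y$ is recorded, the normal law is the only sub-Gaussian error with a polynomial rate. Finally, for a regular class of errors that violate the criterion, we find the exact order of the minimax risk under threshold selection. It is $(\log n)^{-4}$ for logistic errors, $(\log\log n)^{-2\nu}$ for Student errors with $\nu>1$ degrees of freedom, and constant for double-exponential errors.
\end{abstract}

\section{Introduction}\label{sec:intro}

Empirical Bayes (EB) methods, which go back to Robbins (1956), use the outcomes of many similar experiments to imitate a Bayes rule whose prior is unknown. One of their main uses is to correct selection bias. The largest observations tend to overstate their parameters, while the posterior mean remains valid however the observation was chosen on the basis of the data (Dawid (1994), Efron (2011)). This argument presumes that the posterior mean can be estimated. When small outcomes are never reported, it has to be estimated from the selected data.

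The setting is as follows. Let $X_i=\theta_i+\xi_i$, $i=1,\dots,n$, where all $\theta_i$ and $\xi_i$ are independent, $\theta_i$ has an unknown distribution $G$, and $\xi_i$ has a known density $q$. Put $q_1(x)=xq(x)$. Given a new observation $y$, the Bayes estimator of its parameter under squared loss is
\begin{equation}\label{bayes}
t_G(y)=y-\frac{h_G(y)}{p_G(y)},\qquad p_G=q*G,\quad h_G=q_1*G .
\end{equation}

With a complete sample, estimation of $t_G(y)$ is well studied. In the Fourier domain, $h_G$ is obtained from $p_G$ by multiplication with the logarithmic derivative of the characteristic function of $\xi$; see Pensky (1997, 2002), Raphan and Simoncelli (2011) and, for a general theory of such Tweedie formulas, Torres (2026). Lower bounds were considered by Penskaya (1995). For normal errors the rates are nearly parametric, both at a point (Ignatiadis and Wager (2022)) and on average (Polyanskiy and Wu (2021), Chen and Wu (2026)).

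Our starting point is the minimax study of Benhaddou and Pensky (2012), who treat EB estimation as a local problem. Their risk is evaluated at $y$, their smoothness conditions are imposed near $y$, and $t_G$ is expanded in scaling functions supported near $y$. Yet their examples use the data in three different ways. For normal errors the estimator involves only the observations near $y$. For the uniform scale family it also involves all observations to the right of $y$. For double-exponential errors it involves the whole sample. This raises the question of which observations are really needed in order to learn the Bayes rule at $y$.

The answer decides whether EB estimation survives selection. Efron (2011) learns the rule from the complete sample. Chen, Guan, van Zwet and Ignatiadis (2025), whose work is closest to our setting, obtain identification and confidence intervals from truncated samples with normal errors. Greenshtein and Ritov (2026) estimate prior expectations from truncated and censored samples. We are not aware of an earlier description of the errors for which selected data suffice, or of minimax rates for the errors for which they do not.

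The present paper has two objectives. Throughout, $q$ and $q_1$ are integrable and H\"older continuous, and $G$ ranges over all priors with $p_G(y)$ bounded below.

The first objective is to determine when a polynomial rate is possible. Let $M(s)=\EE e^{s\xi}$, and suppose that only the observations above a threshold smaller than $y$ are recorded. We show that a polynomial rate forces the condition
\begin{equation}\label{H}
M(s)<\infty\ \text{ for all } s>0,\qquad M(s)\neq0\ \text{ whenever } \Re s>0. \tag{H}
\end{equation}
Under a tail assumption, (H) is also sufficient. For symmetric $\xi$, it says that the characteristic function is entire and has only real zeros. This is the Lee--Yang property of statistical mechanics (Lee and Yang (1952), Newman (1975)). The criterion is delicate: among the densities proportional to $\exp(-|x|^\alpha)$, a polynomial rate is possible exactly when $\alpha$ is an even integer. We also show that, among errors with $\EE\exp(|\xi|^{1+\epsilon})<\infty$ for some $\epsilon>0$, only the normal law admits a polynomial rate from the observations near $y$.

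The second objective is to find what happens when (H) fails. Under a regularity condition which covers the logistic, Student, Gumbel, double-exponential and contaminated normal laws, we determine the minimax risk up to constant factors by a single formula. Benhaddou and Pensky (2012, Remark~1) knew of no model in which their complete-sample rate is logarithmic. Under selection, logarithmic and even doubly logarithmic rates occur for standard errors whose complete-sample rates are nearly parametric.

Section~\ref{sec:alg} constructs the estimator under (H), and Section~\ref{sec:rates} bounds its error. Section~\ref{sec:lower} gives the lower bounds and the characterizations. Section~\ref{sec:exact} derives the exact rates. Examples are in Section~\ref{sec:ex}, a discussion is in Section~\ref{sec:disc}, and all proofs are in Section~\ref{sec:proofs}.

\section{EB estimation algorithm}\label{sec:alg}

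Fix $y$ and $a>0$. The selection set $S$ is either the half-line $S_a=[y-a,\infty)$ or the window $W_a=[y-a,y+a]$. The $i$-th record is $X_i$ if $X_i\in S$ and is blank otherwise. For a fixed $\kappa$ with $0<\kappa<\sup q$, let
$$
\mathcal G=\{G:\ p_G(y)\ge\kappa\}.
$$
For a function or a measure $f$, write $\tilde f(s)=\int e^{sx}f(x)\,dx$ and $\hat f(\omega)=\tilde f(i\omega)$. Thus $M=\tilde q$. Wherever it is defined, put
$$
m=\tilde q_1/\tilde q=M'/M .
$$
The total variation norm is $\|\mu\|$. The letters $c,C,A$ denote positive constants which may change from line to line and do not depend on $n$ or $G$. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$ for large $n$.

\medskip\noindent{\bf Assumption A1.} $\EE|\xi|<\infty$, and $q$ and $q_1$ belong to the H\"older space $C^r(\RR)$ for some $r>0$. That is, their derivatives of orders $0,\dots,\lceil r\rceil-1$ are bounded, and the last one is uniformly H\"older with exponent $r+1-\lceil r\rceil$.

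\medskip\noindent{\bf Assumption A2.} For some $b,\rho>0$, $M(-b)<\infty$ and $\log M(s)\le Cs^\rho$ for all $s\ge1$.

\medskip
Under A1, $q$ and $q_1$ vanish at infinity. Assumption A2 holds if $\EE\exp(|\xi|^{1+\epsilon})<\infty$ for some $\epsilon>0$.

If a function $u$ vanishes on $(a,\infty)$, then $n^{-1}\sum_i u(y-X_i)$ can be computed from the records in $S_a$, and its mean is $(u*q*G)(y)$. We therefore look for such a $u$ with $u*q$ close to $q_1$. Formally $\tilde u=m$, and (H) is what makes $m$ holomorphic in the half-plane needed for one-sided support.

Let A1, A2 and (H) hold. Choose real, even, infinitely differentiable functions $V$ and $\zeta$ supported in $[-a/2,a/2]$ such that
$$
\int V=1,\quad \int x^jV(x)\,dx=0\ \ (1\le j\le\lceil r\rceil),\qquad \zeta(0)=1,\quad |\hat\zeta(\omega)|\le Ce^{-\sqrt{|\omega|}} .
$$
Write $V_T(x)=TV(Tx)$ and
$$
N(\omega)=1+\log\frac{M(1)}{|M(1+i\omega)|},\qquad E_0=\{\omega:\ |\omega|\le n,\ N(\omega)\le\log^2n\}.
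$$
Let $E$ be the set of points within distance $\log^3n$ of $E_0$, and let $\psi=(2\pi)^{-1}\II_E*\hat\zeta$. This filter discards the frequencies at which $\hat q$ is negligible, and its inverse transform is supported in $[-a/2,a/2]$. With $T=n^{1/(2r+1)}$ and $\eta=n^{-3}$, define $u$ by
\begin{equation}\label{udef}
\hat u(\omega)=m(\eta+i\omega)\,\hat V(\omega/T)\,\psi(\omega).
\end{equation}
The EB estimator is
\begin{equation}\label{est}
t_n=y-\frac{h_n}{\max(p_n,\kappa)},\qquad h_n=\frac1n\sum_{i=1}^nu(y-X_i),\quad p_n=\frac1n\sum_{i=1}^nV_T(y-X_i).
\end{equation}

\section{Estimation error and convergence rates}\label{sec:rates}

\subsection{The posterior risk}

The posterior risk of an estimator $t_n$ at $y$ exceeds that of the Bayes rule by $\EE(t_n-t_G(y))^2$. As in Benhaddou and Pensky (2012), this excess is our measure of precision. Its minimax value is
$$
\Delta_n(S)=\inf_{t_n}\ \sup_{G\in\mathcal G}\ \EE\,(t_n-t_G(y))^2,
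$$
where the infimum is over all functions of the $n$ records. We call the rate {\it polynomial} if $\Delta_n(S)=O(n^{-\gamma})$ for some $\gamma>0$. For $G\in\mathcal G$ and any estimator of the ratio form in \eqref{est},
\begin{equation}\label{ratio}
|t_n-t_G(y)|\le\kappa^{-1}|h_n-h_G(y)|+\kappa^{-2}\|q_1\|_\infty\,|p_n-p_G(y)| .
\end{equation}

\subsection{The systematic and the random error components}

The function $\hat q$ may have real zeros of any multiplicity and spacing, so $m$ may be very irregular near the imaginary axis. The first lemma controls it through $N$.

\begin{lemma}\label{lem:N}
Let A2 and (H) hold. Then, for all real $\omega,\omega'$ and $0<\eta\le1/2$:
\begin{itemize}
\item[(i)] $N(\omega')\le C(1+|\omega-\omega'|)^AN(\omega)$;
\item[(ii)] $|m(s)|\le C_\eta(1+|s|)^A$ for $\Re s\ge\eta$;
\item[(iii)] $|\hat q_1(\omega)|\le Ce^{-cN(\omega)}$;
\item[(iv)] $\int_\omega^{\omega+1}|m(\eta+it)|\,dt\le CN(\omega)\log(1/\eta)$.
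\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:u}
Let A1, A2 and (H) hold. The function $u$ in \eqref{udef} is real and vanishes on $(a,\infty)$. Moreover, uniformly over all priors,
$$
\|u*q-q_1\|_\infty\le CT^{-r},\qquad \EE\,u^2(y-X_1)\le CT(\log n)^A .
$$
\end{lemma}

\begin{theorem}\label{th:upper}
Let A1, A2 and (H) hold, and let $a>0$. The estimator \eqref{est} uses only the observations in $S_a$, and
$$
\sup_{G\in\mathcal G}\EE\,(t_n-t_G(y))^2\le C(\log n)^A\,n^{-\frac{2r}{2r+1}} .
$$
\end{theorem}

Up to the logarithm, this is the usual rate for estimating a density of smoothness $r$ at a point from a complete sample. If A1 holds for every $r$, then $\Delta_n(S_a)=O(n^{-1+\epsilon})$ for every $\epsilon>0$. We then call the rate {\it nearly parametric}.

\begin{remark}{\rm
Behind \eqref{udef} lies a one-sided Tweedie formula. Suppose that $M(s)=e^{\sigma^2s^2/2}\prod_j(1+s^2/\lambda_j^2)$ with $\lambda_j>0$ and $\sum_j\lambda_j^{-2}<\infty$. Suppose also that $q,q',q''$ are continuous and decay faster than every exponential. Then
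$$
t_G(y)=y+\sigma^2\frac{p_G'(y)}{p_G(y)}-\frac2{p_G(y)}\sum_j\int_0^\infty\cos(\lambda_jx)\,p_G(y+x)\,dx .
$$
Indeed, two integrations by parts show that the $j$-th integral is $O(\lambda_j^{-2})$. For $G=\delta_0$, the Laplace transform of the corresponding identity for $h_G$ is $M'=\{\sigma^2s+\sum_j2s/(s^2+\lambda_j^2)\}M$. The general case follows by mixing.
}\end{remark}

\section{Minimax lower bounds for the posterior risk}\label{sec:lower}

All our lower bounds come from perturbations of the prior which are almost invisible on $S$.

\begin{lemma}\label{lem:two}
Let A1 hold and let $S$ be $S_a$ or $W_a$. Let $\mu$ be a complex measure with $\|\mu\|\le1$, and put $f=q*\mu$ and $h=q_1*\mu$. If
$$
\int_S|f(x)|\,dx\le\frac1n\qquad\text{or}\qquad\int_S\{1+(x-y)^2\}|f(x)|^2dx\le\frac1n ,
$$
then $|h(y)|\le C\{\Delta_n(S)^{1/2}+|f(y)|\}$, where $C$ does not depend on $\mu$ or $n$.
\end{lemma}

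The next theorem does not use A2. In parts (a) and (b), the existence of exponential moments is a conclusion.

\begin{theorem}\label{th:lower}
Let A1 hold and let $a>0$.
\begin{itemize}
\item[(a)] If $\Delta_n(S_a)$ has a polynomial rate, then (H) holds.
\item[(b)] If $\Delta_n(W_a)$ has a polynomial rate, then $M$ is entire and has no zeros.
\item[(c)] Suppose that $M(s)<\infty$ for all $s>0$ and that $M$ has a zero $s_0$ of multiplicity $d$ with $\Re s_0>0$. If $R_n\ge1$ and $\PP(\xi>R_n)\le n^{-2}$, then, for large $n$,
$$
\Delta_n(S_a)\ge c\,R_n^{2-2d}\exp(-2R_n\Re s_0).
$$
\end{itemize}
\end{theorem}

Theorems~\ref{th:upper} and~\ref{th:lower} lead to the following characterizations.

\begin{theorem}\label{th:char}
Let A1 hold and let $a>0$.
\begin{itemize}
\item[(a)] Suppose that either A2 holds or $M(s)=\infty$ for some $s>0$. Then $\Delta_n(S_a)$ has a polynomial rate if and only if (H) holds. For symmetric $\xi$, this means that $\hat q$ is entire and has no nonreal zeros.
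\item[(b)] Suppose that either $\EE\exp(|\xi|^{1+\epsilon})<\infty$ for some $\epsilon>0$, or $M(s)=\infty$ for some real $s$. Then $\Delta_n(W_a)$ has a polynomial rate if and only if $\xi$ is normal.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:tails}{\rm
The tail conditions cannot be dropped. Let $\Pi$ be the Poisson law with mean one and let $\Lambda(x)=(1-|x|)_+$. The density $q=\Lambda*\Pi$ satisfies A1 and (H). The convolution inverse $\Pi^{-1}=e\sum_j(-1)^j\delta_j/j!$ is a finite measure. Take $y=0$, $a<1$ and $\mu=\delta_{-1-a}*\Pi^{-1}$. Then $q*\mu$ vanishes on $S_a$, while $(q_1*\mu)(0)=1-a$. By Lemma~\ref{lem:two}, $\Delta_n(S_a)\ge c$.

In the other direction, let $\xi$ be the sum of a standard normal variable and an independent variable with law $\Pi$. Then $h_G(y)=-p_G'(y)+p_G(y-1)$, so any window with $a>1$ gives a polynomial rate.
}\end{remark}

\section{Exact convergence rates using the minimum distance method}\label{sec:exact}

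When (H) fails, the marginal density has to be extrapolated below the threshold. We evaluate the cost of this under the following condition.

\medskip\noindent{\bf Assumption A3.} The function $|\hat q|$ is positive and nonincreasing on $[0,\infty)$. For real $b_0,b_1$ and a real function $k$ with $\int\min(1,|x|)|k(x)|\,dx<\infty$,
\begin{equation}\label{levy}
m(i\omega)=b_0+ib_1\omega+\int(e^{i\omega x}-1)k(x)\,dx .
\end{equation}
As $x\to+\infty$, $k(x)=\ell(x)\{b_2\cos\lambda x+o(1)\}$, where $b_2\ne0$ and $\lambda\ge0$. Here $\ell$ is a positive nonincreasing function on $[0,\infty)$ such that $\ell(x+z)/\ell(x)\to e^{-\delta z}$ for every $z$ and some $\delta\in[0,\infty)$.

\medskip
Every self-decomposable law with a finite mean has a positive nonincreasing $|\hat q|$ and satisfies \eqref{levy}, with $k(x)/x$ its L\'evy density (Sato (1999), Section~15). For these laws only the tail of $k$ has to be checked.

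Define
\begin{equation}\label{depth}
D_n=\frac1\pi\int_{-\infty}^\infty\min\Big\{\log\frac1{|\hat q(\omega)|},\ \frac{\log n}2\Big\}\frac{d\omega}{1+\omega^2}.
\end{equation}
This is a truncated form of the logarithmic integral of Paley, Wiener and Krein (see Koosis (1988)).

We use a minimum distance estimator in the spirit of Deely and Kruse (1968). For a finite signed measure $\nu$, let $\|\nu\|_*^2=\int|\hat\nu(\omega)|^2(1+\omega^2)^{-1}d\omega$. Put $P_n=n^{-1}\sum_i\II(X_i\in S_a)\delta_{X_i}$, and let $G_n$ minimize $\|P_n-p_G\II_{S_a}\|_*$ over all priors to within $n^{-1/2}$. A measurable choice exists because a countable set of priors gives the same infimum. Set
\begin{equation}\label{md}
t_n^*=y-h_{G_n}(y)\big/\max\{p_{G_n}(y),\kappa\}.
\end{equation}

\begin{theorem}\label{th:exact}
Let A1 and A3 hold and let $a>0$. Then
$$
\Delta_n(S_a)\asymp\ell(D_n)^2,
$$
and the estimator \eqref{md} attains this order. In particular, $\Delta_n(S_a)\to0$ if and only if $\int(1+\omega^2)^{-1}\log|\hat q(\omega)|\,d\omega=-\infty$.
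\end{theorem}

The formula has a simple reading. The records determine $p_G$ down to a distance of about $D_n$ below the threshold and no further. The weight which the Bayes rule gives to the marginal density at that distance is of order $\ell(D_n)$. The proof rests on the outer function with boundary modulus $\max(|\hat q|,n^{-1/2})$, a classical tool for the stability of analytic continuation. Trefethen (2020) discusses the related loss of accuracy in continuation along a strip.

\section{Examples of lower and upper bounds for the risk}\label{sec:ex}

In this section $\Delta_n=\Delta_n(S_a)$.

\subsection{Errors with light tails}

\begin{example}{\bf Exponential power distributions.} {\rm
Let $q(x)\propto\exp(-|x|^\alpha)$, $\alpha>0$. For $\alpha\le1$ we have $M(2)=\infty$. For $\alpha>1$, P\'olya (1923) proved that $\hat q$ has no nonreal zeros if $\alpha$ is an even integer, and infinitely many otherwise. Hence the rate is nearly parametric for $\alpha=2,4,6,\dots$, and it is not polynomial for any other $\alpha$.
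}\end{example}

\begin{example}{\bf Symmetric beta distributions.} {\rm
For $q(x)\propto(1-x^2)_+^r$, $r>0$, the function $\hat q$ is a multiple of $\omega^{-r-1/2}J_{r+1/2}(\omega)$, whose zeros are real. Therefore $\Delta_n\le C(\log n)^An^{-2r/(2r+1)}$.
}\end{example}

\begin{example}{\bf Riemann's density.} {\rm
Let
$$
q(x)\propto\sum_{j\ge1}\big(2\pi^2j^4e^{9x/2}-3\pi j^2e^{5x/2}\big)\exp(-\pi j^2e^{2x}).
$$
This density is even and smooth, all its derivatives are $O(\exp(-e^{2|x|}))$, and $\hat q=\Xi/\Xi(0)$, where $\Xi$ is Riemann's function (Titchmarsh (1986), Section~10.1). If the Riemann hypothesis is true, Theorem~\ref{th:upper} gives a nearly parametric rate. If it is false, $M$ has a zero with $0<\Re s_0<1/2$. Theorem~\ref{th:lower}(c) with $R_n=\frac12\log\log n+O(1)$ then gives $\Delta_n\ge(\log n)^{-1/2}$ for large $n$. Thus the hypothesis is equivalent to a polynomial rate in this EB problem. Like the closure criterion of Nyman and Beurling (Beurling (1955)), this is only a reformulation.
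}\end{example}

\subsection{Errors which require extrapolation}

Write $w=\log(1/|\hat q|)$. Direct integration in \eqref{depth} gives
\begin{align*}
D_n&=(2\beta/\pi)\log\log n+O(1) &&\text{if } w(\omega)=\beta|\omega|+O(\log(2+|\omega|)),\\
D_n&=(2/\pi)\sqrt{\log n}+O(1) &&\text{if } w(\omega)=\omega^2/2+O(1).
\end{align*}
Under A3, in both cases the complete sample allows a risk $O(n^{-1}\log^3n)$. To see this, cut off the multipliers $m(i\omega)$ and $1$ at $|\omega|=C\log n$. The slow rates below are therefore due to selection alone.

\begin{example}{\bf Double-exponential distribution.} {\rm
Here $k(x)={\rm sign}(x)e^{-|x|}$ and $w=\log(1+\omega^2)$. So $D_n$ is bounded and $\Delta_n\asymp1$. The use of distant observations in Example~2 of Benhaddou and Pensky (2012) cannot be avoided.
}\end{example}

\begin{example}{\bf Logistic and Gumbel distributions.} {\rm
For the logistic law, $M(s)=\pi s/\sin\pi s$. For the Gumbel law, $M(s)=\Gamma(1-s)$. Both are self-decomposable with $k(x)=1/(e^x-1)$ for $x>0$, and $\beta$ equals $\pi$ and $\pi/2$, respectively. Hence
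$$
\Delta_n\asymp(\log n)^{-4}\ \text{ (logistic)},\qquad \Delta_n\asymp(\log n)^{-2}\ \text{ (Gumbel)}.
$$
The reflected Gumbel law has $M(s)=\Gamma(1+s)$. It satisfies A2 and (H), so its rate is nearly parametric.
}\end{example}

\begin{example}{\bf Student distribution.} {\rm
The Student law with $\nu>1$ degrees of freedom is self-decomposable (Halgreen (1979)) and has $\beta=\sqrt\nu$. Its regularly varying tail is equivalent to the tail of its L\'evy measure (Embrechts, Goldie and Veraverbeke (1979)). Since the L\'evy density is monotone, $k(x)\sim cx^{-\nu}$. Hence
$$
\Delta_n\asymp(\log\log n)^{-2\nu}.
$$
}\end{example}

\begin{example}{\bf Contaminated normal distribution.} {\rm
Let $\xi$ have the law $(1-\epsilon)N(0,1)+\epsilon N(0,\tau^2)$, where $0<\epsilon<1$ and $\tau>1$. The zeros of $M$ in the right half-plane with the smallest real part are the simple zeros
$$
\delta\pm i\lambda=\Big[\frac2{\tau^2-1}\Big(\log\frac{1-\epsilon}\epsilon\pm i\pi\Big)\Big]^{1/2}.
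$$
The function $m(s)-s=\tilde k(s)$ has Gaussian decay in vertical strips. Moving the line of integration across these zeros gives $k(x)=e^{-\delta x}\{-2\cos\lambda x+o(1)\}$. Hence
$$
\Delta_n\asymp\exp\{-(4\delta/\pi)\sqrt{\log n}\}.
$$
}\end{example}

\section{Discussion}\label{sec:disc}

With normal errors, the Bayes rule at $y$ can be learned quickly from the observations near $y$. Under the conditions of Theorem~\ref{th:char}, no other error has this property, and the errors for which an upper tail suffices are those satisfying (H). Any contamination of the normal law by a wider normal law destroys the polynomial rate. Experience with the normal model is thus a poor guide to EB estimation from selected data.

The results have several limits. Theorem~\ref{th:upper} applies to every selection set containing $S_a$, but the lower bounds do not cover rules which keep both tails. The lower bounds also use priors with mass at a slowly growing distance below the threshold, of order $\log\log n$ for logistic errors, so a known bound on the support of $G$ may improve the rates. Parts (a) and (b) of Theorem~\ref{th:lower} exclude a polynomial bound valid for all $n$, whereas part (c) and Theorem~\ref{th:exact} give bounds for each large $n$. For errors outside the tail conditions of Theorem~\ref{th:char}, such as those in Remark~\ref{rem:tails}, our general criteria are only necessary. Finally, the logarithmic factor in Theorem~\ref{th:upper} has not been optimized.

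\section{Proofs}\label{sec:proofs}

By translating the prior we may take $y=0$. If $\|\mu\|\le1$ and $f=q*\mu$, then $f$ is H\"older with exponent $r_0=\min(r,1)$, uniformly in $\mu$. Averaging over a short interval gives
\begin{equation}\label{interp}
|f(x)|\le C\Big(\int_x^{x+a}|f|\Big)^{r_0/(1+r_0)} .
\end{equation}
We shall use three classical facts.

\medskip\noindent(P) {\it Poisson inequality.} If $F$ is bounded and holomorphic in a half-plane and continuous up to its boundary, then $\log|F(s)|$ is at most the Poisson integral at $s$ of its boundary values.

\medskip\noindent(L) {\it Landau's theorem} (Widder (1941), Chapter~II, Theorem~5b). If the abscissa of convergence of $M_+(s)=\int_0^\infty e^{sx}q(x)\,dx$ is finite, then it is a singular point of $M_+$.

\medskip\noindent(T) {\it Three circles.} Consider concentric closed discs of radii $R_1<R_2<R_3$. Let $F_j$ be holomorphic with $|F_j|\le C2^j$ on the largest, and let $|F_{j+1}-F_j|\le C2^{-\gamma j}$ on the smallest. If $\log(R_2/R_1)/\log(R_3/R_1)<\gamma/(1+\gamma)$, then $F_j$ converges uniformly on the middle disc. This is Hadamard's theorem applied to $F_{j+1}-F_j$, as in Bernstein's inverse theorems of approximation.

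\pf{Lemma~\ref{lem:N}}
For $B\ge1$, consider the open disc with center $B+i\omega$ and radius $B$. Since $|M(s)|\le M(\Re s)$, A2 and (H) show that $v=CB^\rho-\log|M|$ is positive and harmonic there. By Harnack's inequality, $v(s)\le(2B/d)^2v(s')$ for any two points of the disc at distance at least $d$ from its boundary.

Taking $B=2+(\omega-\omega')^2$, $d=1/2$, $s=1+i\omega'$ and $s'=1+i\omega$ gives (i). For (ii), take $\omega=0$, $B=(1+|s|^2)/\eta$, $d=\eta/2$ and $s'=1$, and use $|m(s)|=|\nabla v(s)|\le2v(s)/d$.

Next, let $M_0$ bound $|M|$ in the strip $-b\le\Re s\le2+b$, and put $s_1=1+i\omega$. Harnack's inequality for $\log(M_0/|M|)$ in $|s-s_1|<1$ gives $|M|\le Ce^{-N(\omega)/3}$ on $|s-s_1|\le1/2$. Hadamard's theorem with radii $1/2$, $1+b/2$ and $1+b$ gives $|M|\le Ce^{-cN(\omega)}$ on $|s-s_1|\le1+b/2$. Cauchy's estimate at $i\omega$ now yields (iii).

Finally, $|M|\le e^{CN(\omega)}|M(s_1)|$ on $|s-s_1|\le1+b$. We apply Jensen's inequality and the Borel--Carath\'eodory lemma (Montgomery and Vaughan (2007), Lemmas~6.1--6.3). They show that $M$ has at most $CN(\omega)$ zeros $z_l$ in $|s-s_1|\le1+3b/4$, and that
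$$
\Big|m(s)-\sum_l\frac1{s-z_l}\Big|\le CN(\omega),\qquad|s-s_1|\le1+b/2 .
$$
By (H), $\Re z_l\le0$. So the integral of $|\eta+it-z_l|^{-1}$ over $|t-\omega|\le b/2$ is at most $C\log(1/\eta)$. Covering $[\omega,\omega+1]$ by a bounded number of such intervals and using (i), we obtain (iv). \eop

\pf{Lemma~\ref{lem:u}}
We have $\hat V(\omega/T)\psi(\omega)=\hat K(\omega)$, where $K$ is real, smooth and supported in $[-a,a]$. By Lemma~\ref{lem:N}(ii) and Cauchy's estimates, $u$ is a Schwartz function. It is real because $m(\bar s)=\overline{m(s)}$. Also $|m(\eta+s)\tilde K(s)|\le C_ne^{a\Re s}(1+|s|)^{-2}$ for $\Re s\ge0$. Moving the inversion integral to the line $\Re s=\sigma$ gives $|u(x)|\le C_ne^{\sigma(a-x)}$ for every $\sigma>0$. Hence $u(x)=0$ for $x>a$.

The number $\epsilon_n=\int_{|t|>\log^3n}|\hat\zeta|$ tends to zero faster than every power of $n$. We have $|\psi|\le C$ everywhere, $|1-\psi|\le\epsilon_n$ on $E_0$, and $|\psi|\le\epsilon_n$ at distance more than $2\log^3n$ from $E_0$. By Lemma~\ref{lem:N}(i), $N\le C(\log n)^A$ within distance $2\log^3n+1$ of $E_0$, and $N(\omega)\le C(1+|\omega|)^A$ everywhere. Lemma~\ref{lem:N}(iv) and the rapid decay of $\hat V$ therefore give
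\begin{equation}\label{blocks}
\int_l^{l+1}|\hat u|\le C(\log n)^A(1+|l|/T)^{-2},\qquad l\in\mathbb Z .
\end{equation}

The Fourier transform of $u*q-V_T*q_1$ equals
$$
\hat u(\omega)\{M(i\omega)-M(\eta+i\omega)\}+\hat K(\omega)\{M'(\eta+i\omega)-M'(i\omega)\}+\{\psi(\omega)-1\}\hat V(\omega/T)\hat q_1(\omega).
$$
Since $M'$ and $M''$ are bounded for $0\le\Re s\le1$, the first two terms have $L^1$ norm at most $C\eta T(\log n)^A$. The $L^1$ norm of the third is smaller than every power of $1/n$. On $E_0$ this is due to the factor $\psi-1$, on $[-n,n]\setminus E_0$ to Lemma~\ref{lem:N}(iii), and for $|\omega|>n$ to the decay of $\hat V$. Thus $\|u*q-V_T*q_1\|_\infty\le C/n$. Since $\|V_T*q_1-q_1\|_\infty\le CT^{-r}$, the first bound follows.

Choose a Schwartz function $\phi$ with $|\phi|\ge1$ on $[0,1]$ and with $\hat\phi$ supported in $[-1,1]$. Plancherel's identity for $u\,\phi(\cdot-z)$ and \eqref{blocks} give, for every $z$,
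$$
\int_z^{z+1}u^2\le C\int(|\hat u|*|\hat\phi|)^2\le C\sum_l\Big(\int_l^{l+1}|\hat u|\Big)^2\le CT(\log n)^A .
$$
By \eqref{interp} and A2, $q$ decays exponentially. Hence $\sum_l\sup_{[l,l+1]}p_G\le2\sum_l\sup_{[l,l+1]}q<\infty$ for every $G$, and the second bound follows. \eop

\pf{Theorem~\ref{th:upper}}
Both $u(-x)$ and $V_T(-x)$ vanish for $x<-a$. By Lemma~\ref{lem:u}, the mean squared error of $h_n$ is at most $C\{T^{-2r}+T(\log n)^A/n\}$. That of the kernel estimator $p_n$ is at most $C(T^{-2r}+T/n)$. Apply \eqref{ratio}. \eop

\pf{Lemma~\ref{lem:two}}
Taking real and imaginary parts, we may assume that $\mu$ is real, with Jordan decomposition $\mu_+-\mu_-$. Mixing a suitable point mass with a small Cauchy component gives a prior $G_0$ whose marginal density satisfies $p_0(0)>\kappa$ and $p_0(x)\ge c/(1+x^2)$. For small $\tau\in(0,1/2)$, the priors
$$
G_\pm=(1-\tau)G_0+\tau\{\mu_\pm+(1-\|\mu_\pm\|)\delta_{-R}\}
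$$
belong to $\mathcal G$. Let $R\to\infty$. The atom at $-R$ then produces a blank record with probability tending to one, and it contributes $o(1)$ to $p_{G_\pm}(0)$ and $h_{G_\pm}(0)$. The limit of the squared Hellinger distance between the two laws of one record is at most
$$
\int_S\min\Big(\tau|f|,\frac{2\tau^2f^2}{p_0}\Big)+\frac{2\tau^2(\int_Sf)^2}{\int_{S^c}p_0}\le\frac{C\tau}n .
$$
Fix $\tau$ with $C\tau<1$. Le Cam's two-point bound (Tsybakov (2009), Theorem~2.2) gives $|t_{G_+}(0)-t_{G_-}(0)|\le C\Delta_n(S)^{1/2}$ for large $R$. On the other hand,
$$
p_{G_+}(0)\{t_{G_-}(0)-t_{G_+}(0)\}=\tau h(0)+\tau f(0)\,t_{G_-}(0)+o(1).
$$
Since $p_{G_+}(0)\le\|q\|_\infty$ and $|t_{G_-}(0)|\le\|q_1\|_\infty/\kappa$, the lemma follows. \eop

\medskip
The next lemma passes from arbitrary estimators to linear ones. It is an instance of the duality of Donoho and Liu (1991).

\begin{lemma}\label{lem:dual}
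Let A1 hold and let $\Delta_n(S)$ have a polynomial rate. Then there are $\gamma\in(0,1)$ and functions $u_j$, $j\ge1$, vanishing outside $-S$, such that
\begin{equation}\label{uj}
\|u_j\|_\infty\le C2^j,\qquad\|u_j*q-q_1\|_\infty\le C2^{-\gamma j}.
\end{equation}
\end{lemma}

\pf{Lemma~\ref{lem:dual}}
Use Lemma~\ref{lem:two} with $n=2^j$, together with \eqref{interp} and homogeneity. For some $\gamma\in(0,1)$ and every $\mu\in L^1(\RR)$,
$$
|(q_1*\mu)(0)|\le C2^{-\gamma j}\Big(\|\mu\|+2^j\int_S|q*\mu|\Big).
$$
By the Hahn--Banach theorem in $L^1(\RR)\oplus L^1(S)$, there are functions with $|e_j|\le C2^{-\gamma j}$ and $|u_j|\le C2^j$ such that
$$
(q_1*\mu)(0)=\int e_j\mu+\int_Su_j(-x)(q*\mu)(x)\,dx
$$
for all $\mu\in L^1(\RR)$. Put $u_j=0$ outside $-S$. Then $(q_1-u_j*q)(-\theta)=e_j(\theta)$ almost everywhere, and \eqref{uj} follows by continuity. \eop

\pf{Theorem~\ref{th:lower}}
For (a) and (b), let $u_j$ be as in Lemma~\ref{lem:dual}. In both cases $u_j$ vanishes on $(a,\infty)$.

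\smallskip{\it Step 1: $M(b)<\infty$ for some $b>0$.}
Choose $\eta>0$ such that $\hat q\ne0$ on $[-3\eta,3\eta]$. Let $\chi$ be a Schwartz function such that $\hat\chi$ is supported in this interval and equals one on $[-2\eta,2\eta]$. The function $\hat\chi/\hat q$ is continuously differentiable with compact support, so it equals $\hat\phi$ for some $\phi\in L^1$. Put $k_0=\phi*q_1\in L^1$. Then $\hat k_0(\omega)=m(i\omega)$ for $|\omega|\le2\eta$, and \eqref{uj} gives $\|u_j*\chi-k_0\|_\infty\le C2^{-\gamma j}$. For $\Re s<0$, define
$$
F_j(s)=\int_0^\infty(u_j*\chi)(x+a+1)e^{sx}dx,\qquad F(s)=\int_0^\infty k_0(x+a+1)e^{sx}dx .
$$
Then $|F_j(s)-F(s)|\le C2^{-\gamma j}/|\Re s|$.

Because of the support of $u_j$, we have $F_j(s)=\int_1^\infty u_j(a+1-z)J(z,s)\,dz$, where
$$
J(z,s)=\int_0^\infty\chi(x+z)e^{sx}dx=-\frac1{2\pi z^2}\int e^{-i\omega z}\,\frac{\partial^2}{\partial\omega^2}\Big[\frac{\hat\chi(\omega)}{i\omega-s}\Big]d\omega .
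$$
For $z>0$ and $\Re s<0$, closing the contour in the lower half-plane gives $\int e^{-i\omega z}(i\omega-s)^{-3}d\omega=0$. So $\hat\chi$ may be replaced by $\hat\chi-1$, which vanishes on $[-2\eta,2\eta]$. The resulting expression is holomorphic in $|s|<\eta$ and is bounded there by $Cz^{-2}$. Thus $F_j$ extends holomorphically to $|s|<\eta$, with $|F_j|\le C2^j$.

Apply (T) with center $-\beta$ and radii $\beta/2$, $2\beta$ and $\eta/2$, where $\beta>0$ is small. It shows that $F$ extends holomorphically to a neighborhood of zero. Consequently,
$$
Y(s)=e^{(a+1)s}F(s)+\int_{-\infty}^{a+1}k_0(x)e^{sx}dx
$$
is holomorphic in the right half of a small disc around zero. It is continuous up to the diameter, where $Y(i\omega)=\hat k_0(\omega)=m(i\omega)$. Since $(\log\hat q)'(\omega)=im(i\omega)$, we obtain $\hat q(\omega)=\exp\int_0^{i\omega}Y$. Hence the function
$$
\exp\Big(\int_0^sY\Big)-\int_{-\infty}^0e^{sx}q(x)\,dx ,
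$$
which is holomorphic in the right half-disc, agrees on the diameter with $M_+$, which is holomorphic in the left half-plane. By Morera's theorem, $M_+$ is regular at zero. By (L), $M(b)<\infty$ for some $b>0$.

\smallskip{\it Step 2: proof of (a).}
The functions $U_j=\tilde u_j$ are holomorphic for $\Re s>0$, and $|U_j(s)|\le C2^je^{a\Re s}/\Re s$. Also $|(u_j*q)(x)|\le C2^j\,\PP(\xi\ge x-a)\le C2^je^{-bx}$. Let $0<\sigma\le b/2$. Splitting the integral at $x=8j/b$ and using \eqref{uj} on the left part, we get
$$
\int|u_j*q-q_1|\,e^{\sigma x}dx\le C\sigma^{-1}2^{-\gamma j}e^{8\sigma j/b}+C2^je^{-2j}.
$$
So, for every sufficiently small $\sigma>0$,
\begin{equation}\label{line}
|U_jM-M'|\le C_\sigma2^{-\gamma j/2}\qquad\text{on the line }\Re s=\sigma .
\end{equation}
The function $e^{-as}(U_{j+1}-U_j)$ is bounded by $C_\sigma2^j$ for $\Re s\ge\sigma$. On the boundary line it is also bounded by $C_\sigma2^{-\gamma j/2}/|M|$, and the zeros of $M$ on that line are isolated. Let $P_s$ be the Poisson measure on the line. By (P), locally uniformly in $\Re s>\sigma$,
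$$
\frac1j\log_2|U_{j+1}(s)-U_j(s)|\le O\Big(\frac1j\Big)+\int\min\Big\{1,\ -\frac\gamma2+\frac1j\log_2^+\frac1{|M|}\Big\}dP_s\ \longrightarrow\ -\frac\gamma2 .
$$
The limit holds by dominated convergence. Since $\sigma$ is arbitrarily small, $U_j$ converges to a function $U$ holomorphic in $\Re s>0$. By \eqref{line}, $M'=UM$ in a strip adjoining the imaginary axis. There $M$ is a nonzero multiple of $\exp\int_1^sU$, which is holomorphic and has no zeros in the whole right half-plane. By (L), $M(s)<\infty$ for all $s>0$, and (H) follows.

\smallskip{\it Step 3: proof of (b).}
Now $u_j$ is supported in $[-a,a]$. Steps~1 and~2 apply to both $\xi$ and $-\xi$, so $M$ is entire. The functions $U_j$ are entire with $|U_j(s)|\le C2^je^{a|s|}$. By Step~2, $|U_{j+1}-U_j|\le C2^{-\gamma j/4}$ on $|s-2|\le1$. In (T) we may take $R_3$ as large as we wish, so $U_j$ converges on every disc. Hence $M'=UM$ with $U$ entire, and $M$ has no zeros.

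\smallskip{\it Step 4: proof of (c).}
Let $\sigma_0=\Re s_0$, $R=R_n+a$ and $\mu(d\theta)=\theta^{d-1}e^{-s_0\theta}\II(\theta>-R)\,d\theta$. Then $\|\mu\|\le CR^{d-1}e^{\sigma_0R}$. Since $s_0$ is a zero of multiplicity $d$, the convolution of $q$ with the untruncated function $\theta^{d-1}e^{-s_0\theta}$ vanishes. Therefore
$$
f(x)=(q*\mu)(x)=-\int_{x+R}^\infty q(z)(x-z)^{d-1}e^{s_0(z-x)}dz .
$$
By the Cauchy--Schwarz inequality, $\int_{S_a}|f|\le C\int_{R_n}^\infty q(z)e^{2\sigma_0z}dz\le C/n$, and likewise $|f(0)|\le C/n$. Moreover,
$$
(q_1*\mu)(0)=(-1)^{d-1}\int_{-\infty}^Rz^dq(z)e^{s_0z}dz=(-1)^{d-1}M^{(d)}(s_0)+O(1/n),
$$
and $M^{(d)}(s_0)\ne0$. Apply Lemma~\ref{lem:two} to $\mu/(CR^{d-1}e^{\sigma_0R})$. \eop

\pf{Theorem~\ref{th:char}}
Part (a) follows from Theorems~\ref{th:upper} and~\ref{th:lower}(a), and from $M(-s)=M(s)$ in the symmetric case.

In (b), a polynomial rate makes $M$ entire and free of zeros, and the tail condition then makes its order finite. By Hadamard's factorization, $\log M$ is a polynomial. By Marcinkiewicz's theorem (Lukacs (1970), Section~7.3), its degree is at most two, so $\xi$ is normal. Conversely, let $\xi\sim N(b_0,\sigma^2)$, so that $h_G=b_0p_G-\sigma^2p_G'$. The estimator \eqref{est} with $u=b_0V_T-\sigma^2V_T'$ uses only $W_a$ and has risk $O(T^{-2r}+T^3/n)$. Take $T=n^{1/(2r+3)}$. \eop

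\medskip
From now on A1 and A3 hold and $n$ is large. Write $D=D_n$, $w=\log(1/|\hat q|)$ and $w_n=\min(w,\frac12\log n)$. By \eqref{levy},
\begin{equation}\label{mgrowth}
|m(i\omega)|+|w'(\omega)|+|(\arg\hat q)'(\omega)|\le C(1+|\omega|),\qquad w(\omega)\le C(1+\omega^2).
\end{equation}
Let $\Omega$ be the smallest positive solution of $w(\Omega)=\frac12\log n$. Then \eqref{mgrowth} gives $D\le C\Omega$, and dominated convergence gives $D=o(\log n)$. By A3, there is $B>\delta$ such that
\begin{equation}\label{ell}
\ell(x)\le Ce^{B(x'-x)}\ell(x')\quad(0\le x\le x').\qquad\text{In particular,}\quad\ell(D)\ge ce^{-BD}=n^{-o(1)} .
\end{equation}
For a continuous $g\in L^1$ with $\int(1+|\omega|)|\hat g|<\infty$, Fubini's theorem and \eqref{levy} give
\begin{equation}\label{tw}
\frac1{2\pi}\int m(i\omega)\hat g(\omega)\,d\omega=b_0g(0)-b_1g'(0)+\int\{g(-x)-g(0)\}k(x)\,dx .
\end{equation}
Introduce the outer function
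$$
Q(s)=\exp\Big\{-\frac1\pi\int\frac s{s^2+t^2}\,w_n(t)\,dt\Big\},\qquad\Re s>0 .
$$
Since $w_n$ is even, $-\log|Q|$ is its Poisson integral. In particular, $|Q|\le1$ and $Q(1)=e^{-D}$.

\begin{lemma}\label{lem:outer}
The function $Q$ extends continuously to the imaginary axis. With constants independent of $n$, the following hold.
\begin{itemize}
\item[(i)] $e^{iD\omega}Q(i\omega)=\exp\{-w_n(\omega)+i\varphi_n(\omega)\}$, where $\varphi_n$ is real and locally absolutely continuous, and $\int_{-R}^R(\varphi_n')^2\le CR^3$ for $R\ge1$.
\item[(ii)] $|e^{Ds}Q(s)|\asymp1$ for each fixed $s$ with $\Re s\ge0$.
\item[(iii)] $\sup_\omega|Q(\alpha+i\omega)|\le C_\alpha e^{-\alpha D}$ for each $\alpha>0$.
\end{itemize}
\end{lemma}

\pf{Lemma~\ref{lem:outer}}
Differentiation and integration by parts give
$$
(\log Q)'(s)=-\frac1\pi\int\frac{t\,w_n'(t)}{s^2+t^2}\,dt=-\frac1\pi\int\frac{w_n'(t)}{t+is}\,dt .
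$$
The function $w_n'$ is bounded with compact support, and the Cauchy integral maps $L^2$ boundedly into the Hardy space $H^2$. Hence $\log Q$ has locally absolutely continuous boundary values, with real part $-w_n$, and $\varphi_n'(\omega)=D+\Re(\log Q)'(i\omega)$.

Split $w_n'$ at $|t|=2R$. By \eqref{mgrowth}, the inner part contributes a function of $L^2$ norm at most $CR^{3/2}$. For $|\omega|\le R$, the outer part contributes
$$
-\frac2\pi\int_{2R}^\infty\frac{t\,w_n'(t)}{t^2-\omega^2}\,dt=-\frac2\pi\int_{2R}^\infty\frac{w_n'(t)}t\,dt+O(R)=-D+O(R).
$$
The last equality holds because $D=(2/\pi)\int_0^\infty w_n'(t)\arctan(1/t)\,dt$. This proves (i).

On the imaginary axis, (ii) follows from $|\hat q(\omega)|\le|Q(i\omega)|\le1$. For $\Re s>0$, it follows from \eqref{mgrowth} and
$$
Ds+\log Q(s)=\frac{s(s^2-1)}\pi\int\frac{w_n(t)\,dt}{(1+t^2)(s^2+t^2)} .
$$
Finally, $w_n(t)$ is nondecreasing in $|t|$, and the Poisson kernel is symmetric and unimodal. So $|Q(\alpha+i\omega)|\le Q(\alpha)$, and (iii) follows from (ii). \eop

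\pf{Theorem~\ref{th:exact}}
{\it Upper bound.} Put $\mu=G_n-G$, $f=q*\mu$, $h=q_1*\mu$, $f_+=f\II_{S_a}$ and $f_-=f-f_+$. Let $Z=1+\sqrt n\,\|f_+\|_*$. Since $\EE\|P_n-p_G\II_{S_a}\|_*^2\le\pi/n$, the definition of $G_n$ gives $\EE Z^2\le C$. By \eqref{ratio}, it suffices to prove that
\begin{equation}\label{goal}
|f(0)|+|h(0)|\le CZ\ell(D).
\end{equation}

The function $\tilde f_-$ is bounded and holomorphic for $\Re s>0$. On the imaginary axis,
$$
|\hat f_-|\le2|\hat q|+|\hat f_+|\le e^{-w_n}(2+\sqrt n\,|\hat f_+|).
$$
The Poisson kernel at $s=\alpha+i\omega$ is at most $C_\alpha(1+\omega^2)/(1+t^2)$. Using (P), the inequalities of Jensen and Cauchy--Schwarz, and Lemma~\ref{lem:outer}(iii), we obtain
$$
|\tilde f_-(s)|\le|Q(s)|\int(2+\sqrt n\,|\hat f_+|)\,dP_s\le C_\alpha(1+|\omega|)Ze^{-\alpha D}.
$$

Let $T\ge1$ be arbitrary and let $g=f*V_T$, with $V$ as in Section~\ref{sec:alg}. Inversion along $\Re s=\alpha$ bounds $f_-*V_T$ and its derivative at $x$ by $C_\alpha ZT^3e^{-\alpha(D+x)}$. Inversion along the imaginary axis bounds $f_+*V_T$ and its derivative by $CT^3\|f_+\|_*$. This is at most $C_\alpha ZT^3e^{-\alpha D}$, because $D=o(\log n)$. Writing $d(x)=\min(D,D+x)$, we conclude that, for all $x$ and all $\alpha>0$,
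\begin{equation}\label{gbound}
|g(x)|+|g'(x)|\le C_\alpha ZT^3e^{-\alpha d(x)} .
\end{equation}
Also $\|f-g\|_\infty\le CT^{-r}$. If $d(x)\ge0$, choose $T=e^{\alpha d(x)/(3+r)}$. If $d(x)<0$, use the boundedness of $f$. Since $\alpha$ is arbitrary, this yields
\begin{equation}\label{fbound}
|f(x)|\le CZe^{-(B+1)d(x)}\qquad\text{for all }x .
\end{equation}
In view of \eqref{ell}, this bounds $|f(0)|$ as required.

Now take $T=e^{BD/r}$. Then $|h(0)-(h*V_T)(0)|\le Ce^{-BD}$, and $(h*V_T)(0)$ equals the right side of \eqref{tw}. Choose $x_1\ge1$ such that $|k|\le C\ell$ on $[x_1,\infty)$. Apart from $\int_{x_1}^\infty g(-x)k(x)\,dx$, the right side of \eqref{tw} is bounded by $C\sup_{x\ge-x_1}(|g|+|g'|)$. By \eqref{gbound} with $\alpha=B+3B/r$, this is at most $CZe^{-BD}$.

It remains to bound that integral. The function $g$ is a local average of $f$, so it also satisfies \eqref{fbound}, and $\|g\|_1\le C$. By \eqref{ell},
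$$
\int_{x_1}^\infty|g(-x)k(x)|\,dx\le CZ\ell(D)\int_0^De^{B(D-x)}e^{-(B+1)(D-x)}dx+C\ell(D)\|g\|_1\le CZ\ell(D).
$$
This proves \eqref{goal}.

\smallskip{\it Lower bound.} Define a real function $F=F_n$ by $\tilde F(s)=e^{Ds}Q(s)(1+s)^{-6}$. By the Paley--Wiener theorem, $F$ vanishes on $(D,\infty)$. Lemma~\ref{lem:outer}(i) with Plancherel's identity, and Lemma~\ref{lem:outer}(iii) with inversion along $\Re s=B+1$, give
\begin{equation}\label{Fbounds}
\int(1+z^2)F^2(z)\,dz\le C,\qquad|F(z)|\le Ce^{-(B+1)z}.
\end{equation}
Let $z_0\ge a+x_1$ be a number to be chosen below, bounded uniformly in $n$. Put $x_0=D+z_0$ and $f_0(x)=F(x+x_0)$. Then $f_0$ vanishes on $(-z_0,\infty)$, and hence on $S_a$. Define $\mu$ by
$$
\hat\mu(\omega)=e^{-i\omega x_0+i\varphi_n(\omega)}(1+i\omega)^{-6}\,|\hat q(\omega)|/\hat q(\omega).
$$
By \eqref{mgrowth} and Lemma~\ref{lem:outer}(i), the function $e^{i\omega x_0}\hat\mu$ and its derivative have bounded $L^2$ norms. Hence $\|\mu\|\le C$. Let $f=q*\mu$ and $h=q_1*\mu$. Then
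$$
\hat f-\hat f_0=e^{-i\omega x_0+i\varphi_n}(1+i\omega)^{-6}(e^{-w}-e^{-w_n}).
$$
The last factor vanishes for $|\omega|\le\Omega$. For $|\omega|>\Omega$, its absolute value is at most $n^{-1/2}$, that of its derivative is at most $Cn^{-1/2}|\omega|$, and $x_0\le C|\omega|$. Therefore $\hat f-\hat f_0$ and its derivative have $L^2$ norms $O(n^{-1/2})$, and $\int(1+|\omega|)|\hat f-\hat f_0|=O(n^{-1/2})$. Together with \eqref{tw} for $g=f_0$, this gives
\begin{equation}\label{hidden}
\int_{S_a}(1+x^2)|f|^2\le\frac Cn,\qquad|f(0)|\le\frac C{\sqrt n},\qquad h(0)=\int k(x_0-z)F(z)\,dz+O(n^{-1/2}).
\end{equation}

By A3, the difference
$$
k(x_0-z)/\ell(x_0)-b_2e^{\delta z}\cos\lambda(x_0-z)
$$
tends to zero as $x_0\to\infty$. The convergence is uniform for $z$ in compact sets, because $\ell$ is monotone. On the support of $F$ we have $x_0-z\ge x_1$, so by \eqref{ell} the difference is bounded there by $C(1+e^{Bz})$. By \eqref{Fbounds}, the functions $(1+e^{Bz})|F_n(z)|$ have bounded integrals and uniformly small tails. Consequently, as $z_0\to\infty$, uniformly in $n$,
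$$
\frac1{\ell(x_0)}\int k(x_0-z)F(z)\,dz=b_2\Re\{e^{i\lambda x_0}\tilde F(\delta-i\lambda)\}+o(1).
$$
By Lemma~\ref{lem:outer}(ii), $|\tilde F(\delta-i\lambda)|\ge c$. If $\lambda=0$, the number in braces is real. If $\lambda>0$, it can be made real by choosing $z_0$ in any prescribed interval of length $2\pi/\lambda$. So, for a large but bounded $z_0$, the integral in \eqref{hidden} has absolute value at least $c\ell(x_0)\ge c\ell(D)$.

By \eqref{ell}, $n^{-1/2}=o(\ell(D))$. Lemma~\ref{lem:two}, applied to a constant multiple of $\mu$, now gives $\Delta_n(S_a)\ge c\,\ell(D)^2$.

For the last assertion, note that $\ell(x)\to0$ as $x\to\infty$, because $k$ is integrable at infinity. Thus $\Delta_n(S_a)\to0$ if and only if $D_n\to\infty$. By monotone convergence, this is the stated condition. \eop

\begin{thebibliography}{99}

\bibitem{bp} Benhaddou, R., Pensky, M. (2012). Adaptive nonparametric empirical Bayes estimation via wavelet series: the minimax study. arXiv:1205.0990.

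\bibitem{beu} Beurling, A. (1955). A closure problem related to the Riemann zeta-function. {\it Proc. Nat. Acad. Sci. USA}, {\bf 41}, 312--314.

\bibitem{cgzi} Chen, H., Guan, J., van Zwet, E., Ignatiadis, N. (2025). Empirical Bayes learning from selectively reported confidence intervals. arXiv:2512.13622.

\bibitem{cw} Chen, J., Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

\bibitem{daw} Dawid, A.P. (1994). Selection paradoxes of Bayesian inference. {\it IMS Lecture Notes Monogr. Ser.}, {\bf 24}, 211--220.

\bibitem{dk} Deely, J.J., Kruse, R.L. (1968). Construction of sequences estimating the mixing distribution. {\it Ann. Math. Statist.}, {\bf 39}, 286--288.

\bibitem{dl} Donoho, D.L., Liu, R.C. (1991). Geometrizing rates of convergence, II and III. {\it Ann. Statist.}, {\bf 19}, 633--701.

\bibitem{efr} Efron, B. (2011). Tweedie's formula and selection bias. {\it J. Amer. Statist. Assoc.}, {\bf 106}, 1602--1614.

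\bibitem{egv} Embrechts, P., Goldie, C.M., Veraverbeke, N. (1979). Subexponentiality and infinite divisibility. {\it Z. Wahrsch. Verw. Gebiete}, {\bf 49}, 335--347.

\bibitem{gr} Greenshtein, E., Ritov, Y. (2026). Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516.

\bibitem{hal} Halgreen, C. (1979). Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. {\it Z. Wahrsch. Verw. Gebiete}, {\bf 47}, 13--17.

\bibitem{iw} Ignatiadis, N., Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. {\it J. Amer. Statist. Assoc.}, {\bf 117}, 1149--1166.

\bibitem{koo} Koosis, P. (1988). {\it The Logarithmic Integral I}. Cambridge University Press.

\bibitem{ly} Lee, T.D., Yang, C.N. (1952). Statistical theory of equations of state and phase transitions. II. {\it Phys. Rev.}, {\bf 87}, 410--419.

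\bibitem{luk} Lukacs, E. (1970). {\it Characteristic Functions}, 2nd ed. Griffin, London.

\bibitem{mv} Montgomery, H.L., Vaughan, R.C. (2007). {\it Multiplicative Number Theory I}. Cambridge University Press.

\bibitem{new} Newman, C.M. (1975). Inequalities for Ising models and field theories which obey the Lee--Yang theorem. {\it Comm. Math. Phys.}, {\bf 41}, 1--9.

\bibitem{p95} Penskaya, M. (1995). On the lower bounds for mean square error of empirical Bayes estimators. {\it J. Math. Sci.}, {\bf 75}, 1524--1535.

\bibitem{p97} Pensky, M. (1997). Empirical Bayes estimation of a location parameter. {\it Statist. Decisions}, {\bf 15}, 1--16.

\bibitem{p02} Pensky, M. (2002). Locally adaptive wavelet empirical Bayes estimation of a location parameter. {\it Ann. Inst. Statist. Math.}, {\bf 54}, 83--99.

\bibitem{pol} P\'olya, G. (1923). On the zeros of an integral function represented by Fourier's integral. {\it Messenger of Math.}, {\bf 52}, 185--188.

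\bibitem{pw} Polyanskiy, Y., Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

\bibitem{rs} Raphan, M., Simoncelli, E.P. (2011). Least squares estimation without priors or supervision. {\it Neural Comput.}, {\bf 23}, 374--420.

\bibitem{rob} Robbins, H. (1956). An empirical Bayes approach to statistics. {\it Proc. Third Berkeley Symp. Math. Statist. Probab.}, {\bf 1}, 157--163.

\bibitem{sat} Sato, K. (1999). {\it L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

\bibitem{tit} Titchmarsh, E.C. (1986). {\it The Theory of the Riemann Zeta-Function}, 2nd ed. Oxford University Press.

\bibitem{tor} Torres, S. (2026). Tweedie calculus. arXiv:2604.14486.

\bibitem{tre} Trefethen, L.N. (2020). Quantifying the ill-conditioning of analytic continuation. {\it BIT}, {\bf 60}, 901--915.

\bibitem{tsy} Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation}. Springer, New York.

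\bibitem{wid} Widder, D.V. (1941). {\it The Laplace Transform}. Princeton University Press.

\end{thebibliography}
\end{document}
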